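# A Counterexample and a Corrected Criterion for Sampled-Data Feedback Stabilization

Claude

*Autonomous unpublished manuscript*

*Abstract*— Tsinias and Theodosis asserted that a family of control Lyapunov functions, each attached to its own region of the state space, guarantees semiglobal stabilizability by sampled-data feedback. This is false as stated: the harmonic oscillator satisfies the hypotheses and neither conclusion. We give a short, self-contained proof of a corrected statement. It assumes that the regions are locally finite away from zero, that the common lower bound of the functions is unbounded, and that the lower envelope of the family can be decreased with bounded overshoot. The existence of such a family is also necessary for stabilizability.

## I. INTRODUCTION

Let $f$ be locally Lipschitz and consider the system

$$\dot x=f(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^m,\quad f(0,0)=0. \tag{1}$$

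A *trajectory* from $x$ is a solution $\gamma(\cdot)=\gamma(\cdot,x,u)$ with $\gamma(0)=x$, defined on a compact interval $[0,\varepsilon]$, $\varepsilon\ge0$, and generated by a bounded measurable input $u$. We use continuous dependence freely: $\gamma(\cdot,y,u)$ exists on $[0,\varepsilon]$ for $y$ near $x$ and tends uniformly to $\gamma(\cdot,x,u)$ as $y\to x$. We write $B_r$ for the open ball $\{|x|<r\}$, $K$ for the continuous strictly increasing functions $\mathbb R^+\to\mathbb R^+$ vanishing at zero, and $K_\infty$ for the unbounded ones.

Following [1], system (1) is *semiglobally asymptotically stabilizable by sampled-data feedback* (SDF-SGAS) if the following holds. Given $R>0$ and times $0=T_1<T_2<\dots\to\infty$, one can find a set $\Omega_R\supset cl(B_R)$ and a map $k:\mathbb R^+\times\Omega_R\to\mathbb R^m$, measurable and locally essentially bounded in $t$, such that zero is stable for

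$$\dot x(t)=f\big(x(t),k(t,x(T_i))\big),\quad t\in[T_i,T_{i+1}), \tag{2}$$

and attracts every solution starting in $\Omega_R$.

**Property 1:** There are $a_1,a_2,a\in K$ and a possibly discontinuous $W:\mathbb R^n\to\mathbb R^+$ with

$$a_1(|x|)\le W(x)\le a_2(|x|),\quad x\in\mathbb R^n. \tag{3}$$

Moreover, to each $x\ne0$ correspond $\sigma,M>0$ such that, for each $\varepsilon\in(0,\sigma]$, some $L>0$ and some input $u$ bounded by $M$ satisfy

$$W(\gamma(\varepsilon,\bar x,u))<W(\bar x)-L, \tag{4a}$$

$$W(\gamma(t,\bar x,u))\le a(W(\bar x)),\quad t\in[0,\varepsilon], \tag{4b}$$

for all $\bar x$ near $x$.

In [1] the constant $L$ is chosen before $\varepsilon$. No function meets that requirement (Remark 5), so we let $L$ depend on $\varepsilon$. The main result of [1] is the following assertion.

**Claim ([1, Lemma 2]):** Let $\omega_1,\omega_2,a\in K$. Suppose that for each $R>0$ there are finitely or countably many disjoint open sets $A_i\subset\mathbb R^n\setminus\{0\}$ and continuous $V_i:\mathbb R^n\to\mathbb R^+$, $V_i(0)=0$, with

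$$cl(B_R)\subset cl\Big(\bigcup_i A_i\Big),\qquad \omega_1(|x|)\le V_i(x)\le\omega_2(|x|)\ \text{ on }A_i. \tag{5}$$

Suppose also that for each $i$, each nonzero $x\in cl(A_i)$ and all small $\varepsilon>0$, an input bounded by a constant $M_i$ generates a trajectory from $x$ with

$$V_i(\gamma(\varepsilon))<V_i(x),\qquad V_i(\gamma(t))\le a(V_i(x)),\quad t\in[0,\varepsilon]. \tag{6}$$

Then Property 1 holds with an upper semicontinuous $W$, and (1) is SDF-SGAS.

**The Claim is false, so it cannot be proved at its stated strength.** Proposition 1 of Section II is a counterexample. Theorem 1 obtains both conclusions under corrected hypotheses, using no result of [1]. Stabilizability follows from one minimization over a compact set and a minimum-time choice of inputs, with no case analysis on the boundaries of the regions. Section III shows that the corrected condition is also necessary and treats ordered families.

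The need for a compatibility condition between several Lyapunov functions is well known for switched systems [5]. Ordered versions of it underlie patchy feedbacks [6] and patchy control Lyapunov functions [7]. The results closest to Theorem 1 are the single-function criteria of [2]–[4]; the proof in [4] builds a locally finite covering and sums decrements. We use instead the standard fact that the closure of a reachable set is forward invariant (see, e.g., [8]). That asymptotic controllability yields sampled feedback [3], [9], [10] and a continuous control Lyapunov function [11], [12] is known in various formulations. We prove directly the versions needed here. The use of tubes around open-loop trajectories in Step 3 is in the spirit of [6].

## II. THE MAIN RESULT

We begin with the counterexample.

**Proposition 1:** The system

$$\dot x=Jx:=(-x_2,x_1),\quad x\in\mathbb R^2, \tag{7}$$

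satisfies the hypotheses of the Claim, with six regions and positive definite quadratic forms $V_i$. It is not SDF-SGAS, and no function $W$ satisfies Property 1.

**Proof:** In polar coordinates, $\dot r=0$ and $\dot\theta=1$. For $i=1,\dots,6$ put $\theta_i=i\pi/3$ and, with angles taken modulo $2\pi$,

$$A_i=\{r>0,\ |\theta-\theta_i|<\pi/6\},\qquad V_i=r^2\big(2-\sin2(\theta-\theta_i)\big).$$

The sectors are disjoint, their closures cover the plane, and $r^2\le V_i\le3r^2$. Also $\dot V_i=-2r^2\cos2(\theta-\theta_i)$ is negative for $r>0$ and $|\theta-\theta_i|<\pi/4$. Hence (6) holds on $cl(A_i)\setminus\{0\}$, with $a(s)=s$ and zero input, whenever $0<\varepsilon<\pi/12$.

Since $r$ is constant, (7) is not SDF-SGAS. Suppose that $W$ satisfies Property 1, and let $c$ be its infimum on the unit circle. Choose points $x_\nu\to x$ on the circle with $W(x_\nu)\to c$. By (4a) at $x$, we have $W(\gamma(\varepsilon,x_\nu,u))<W(x_\nu)-L<c$ for large $\nu$. This is impossible, because $\gamma(\varepsilon,x_\nu,u)$ is on the circle. •

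**Remark 1:** The argument in [1] sets $W=V_i+c_i$ on $A_i$, with constants chosen so that adjacent pieces disagree on their common boundary, where the larger value is used. Equation (25) of [1] then states that $W$ coincides with a single piece on a full neighborhood of a boundary point. This fails on the side of the smaller piece, and $W$ jumps upward along a trajectory arriving from that side.

The correction is to require decrease of the lower envelope

$$V(0):=0,\qquad V(x):=\min\{V_i(x):x\in cl(A_i)\},\quad x\ne0, \tag{8}$$

where $\min\emptyset:=+\infty$. We call a family *locally finite* if every nonzero point has a neighborhood meeting only finitely many of its sets.

**Theorem 1 (Main Result):** Let $\omega_1\in K_\infty$ and $\omega_2,b\in K$. Suppose that for each $R>0$ there are a locally finite family of sets $A_i$ and continuous functions $V_i:\mathbb R^n\to\mathbb R^+$ satisfying (5), such that from each $x$ with $0<|x|\le R$ there is a trajectory $\gamma$, on some interval $[0,\varepsilon]$, with

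$$V(\gamma(\varepsilon))<V(x), \tag{9a}$$

$$|\gamma(t)|\le b(|x|),\quad t\in[0,\varepsilon], \tag{9b}$$

where $V$ is given by (8). Then:

(i) system (1) is SDF-SGAS, with $\Omega_R=\mathbb R^n$ and a feedback independent of $R$;

(ii) Property 1 holds with a continuous $W$ and with $a_1\in K_\infty$.

**Remark 2:** Condition (9) adds to (6) only on the boundaries of the regions. Indeed, take a locally finite family as in the Claim, with $M_i$ independent of $\varepsilon$, as in the proof in [1]. For small $\varepsilon$ the trajectory in (6) stays close to $x$, so (9b) holds with $b(s)=2s$. If $x\in A_i$, then (9a) holds too, since $V=V_i$ on $A_i$. At a boundary point, let $i$ attain the minimum in (8). Then (6) gives (9a) provided that, for one such small $\varepsilon$,

$$V(\gamma(\varepsilon))\le V_i(\gamma(\varepsilon)).$$

In words, the step may end in $cl(A_i)$, or in the closure of another region whose function is no larger at that point.

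**Proof of Theorem 1:** Near a nonzero point, $V$ is the minimum of finitely many lower semicontinuous functions, each equal to $V_i$ on $cl(A_i)$ and to $+\infty$ elsewhere. Also $V\ge0=V(0)$. With (5) and local finiteness, this gives

$$V\text{ is lower semicontinuous},\quad V\ge\omega_1(|\cdot|)\text{ on }\mathbb R^n,\quad V\le\omega_2(|\cdot|)\text{ on }cl(B_R). \tag{10}$$

Only (9) and (10) are used below. Put $q:=\omega_1^{-1}\circ\omega_2$ and $\rho(s):=s+b(q(s))$, so that $\rho\in K_\infty$.

**Step 1: Each $x\neq0$ can be steered into every neighborhood of zero within $B_{\rho(|x|)}$.**

Take the function $V$ corresponding to $R=|x|+q(|x|)$. Let $E$ be the set of endpoints of trajectories from $x$ that lie in $B_{\rho(|x|)}$. Let $y$ minimize $V$ on the compact set $cl(E)$. Since $x\in E$, we have $V(y)\le V(x)$, and so $|y|\le q(|x|)$.

Suppose $y\ne0$. The trajectory $\gamma$ that (9) provides from $y$ lies in the open ball $B_{\rho(|x|)}$. Apply its input at points of $E$ tending to $y$. The resulting trajectories eventually lie in the same ball, so their endpoints belong to $E$. Thus $\gamma(\varepsilon)\in cl(E)$, and (9a) contradicts minimality. Hence $0=y\in cl(E)$.

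**Step 2: Proof of (i).**

For $p\in\mathbb Z$, let $D_p$ be the set of states that can be steered into every neighborhood of zero within $B_{2^p}$. Then $D_{p-1}\subset D_p\subset B_{2^p}$. By Step 1, each $D_p$ is a neighborhood of zero and $\bigcup_pD_p=\mathbb R^n$. We note two facts.

(a) A trajectory in $B_{2^p}$ that ends in $D_p$ lies in $D_p$. This follows by concatenation.

(b) From each point of $D_p$ there are trajectories in $D_p$ of arbitrarily long duration. Indeed, steer within $B_{2^p}$ so close to zero that the zero input then keeps the state in $D_p$ for the required time, and apply (a).

For $x\ne0$, let $p(x)$ be the least $p$ with $x\in D_p$. Let $\tau(x)\ge0$ be the infimum of the durations of trajectories from $x$ that lie in $D_{p(x)}$ and end in $D_{p(x)-1}$. Such trajectories exist by (a).

Given $h>0$, choose one of duration less than $\tau(x)+h/2$, prolong it within $D_{p(x)-1}$ by (b), and restrict it to $[0,h]$. Call its input $u_{h,x}$. This trajectory lies in $D_{p(x)}$, and its endpoint $x'$ satisfies

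$$\text{either}\quad x'\in D_{p(x)-1},\qquad\text{or}\quad p(x')=p(x)\ \text{ and }\ \tau(x')<\tau(x)-h/2. \tag{11}$$

For if $x'\notin D_{p(x)-1}$, the chosen trajectory has not ended by time $h$, and its remaining duration bounds $\tau(x')$.

Put $u_{h,0}:=0$, $h_i:=T_{i+1}-T_i$, and

$$k(t,x):=u_{h_i,x}(t-T_i),\quad t\in[T_i,T_{i+1}).$$

This map is measurable and locally bounded in $t$. A solution of (2) that is in $D_p$ at a sampling time stays in $D_p\subset B_{2^p}$ from then on, which proves stability. Its samples cannot remain in $D_p\setminus D_{p-1}$ forever, since (11) and $\sum h_i=\infty$ would make $\tau$ negative. So they enter every $D_p$, and the solution tends to zero. This proves (i).

**Step 3: Proof of (ii).**

For $y\ne0$, Step 1 gives a trajectory $z_y:[0,t_y]\to B_{\rho(|y|)}$ from $y$, with input $u_y$, such that $|z_y(t_y)|\le|y|/4$. In particular $t_y>0$. Let $\ell_y\geq0$ be a Lipschitz constant of $f(\cdot,v)$ on $B_{4\rho(|y|)}$, valid for all $|v|\le\sup|u_y|$. Define

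$$w_y(t,x):=|y|\Big(2-\frac t{t_y}\Big)+4e^{\ell_y(t_y-t)}|x-z_y(t)|,\quad t\in[0,t_y].$$

The open set $\{x:w_y(0,x)<3|x|\}$ contains $y$. In each shell $2^p\le|y|\le2^{p+1}$, $p\in\mathbb Z$, choose finitely many points whose open sets cover that shell. Let $Y$ be the set of all chosen points. Put $W(0):=0$ and, for $x\ne0$,

$$W(x):=\inf\{w_y(t,x):y\in Y,\ 0\le t\le t_y\}<3|x|.$$

Since $w_y(t,x)\ge|y|+4|x-z_y(t)|$, the inequality $w_y(t,x)<3|x|$ forces

$$|y|<3|x|,\qquad |x|<4\rho(|y|),\qquad t<t_y. \tag{12}$$

The last of these holds because $w_y(t_y,x)\ge4|x|$. By the first two, only finitely many $y\in Y$ matter near any nonzero point. So the infimum is attained and $W$ is continuous away from zero. Since $w_y\ge|y|$, (12) also gives

$$\rho^{-1}(|x|/4)\le W(x)\le3|x|.$$

This proves (3), with $a_1\in K_\infty$, and continuity at zero.

Fix $x\ne0$ and a minimizing pair $(y,t)$, and let $\gamma$ start from $x$ with input $u_y(t+\cdot)$. By (12), there is $\sigma\in(0,t_y-t]$ such that $\gamma$ stays in $B_{4\rho(|y|)}$ on $[0,\sigma]$. There Gronwall's inequality gives $|\gamma(s)-z_y(t+s)|\le e^{\ell_ys}|x-z_y(t)|$, whence

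$$W(\gamma(s))\le w_y(t+s,\gamma(s))\le W(x)-s|y|/t_y,\quad s\in[0,\sigma].$$

By continuity of $W$ and continuous dependence, (4) holds for each $\varepsilon\in(0,\sigma]$, with this input, $L=\varepsilon|y|/(2t_y)$ and $a(s)=2s$. •

**Remark 3:** None of the three corrections can be omitted. Proposition 1 shows that (9) cannot be replaced by (6).

For local finiteness, take (7) with the sectors $2\pi(1-\frac1i)<\theta<2\pi(1-\frac1{i+1})$, $i\ge1$, and continuous $V_i\geq0$ equal to $r(8-\theta)$ on $cl(A_i)$. Then $V=r(8-\theta)$ for $\theta\in[0,2\pi)$, and all the other hypotheses of Theorem 1 hold.

The need for $\omega_1\in K_\infty$ is classical, even with one region. The function $V_1=x_1^2/(1+x_1^2)+x_2^2$ lies between $|x|^2/(1+|x|^2)$ and $|x|^2$. Its derivative along

$$\dot x_1=x_1(x_1^2x_2^2-1),\qquad\dot x_2=-x_2$$

is negative for $x\ne0$, yet $(e^t,\sqrt2e^{-t})$ is a solution.

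## III. APPLICATIONS

We first record what the counterexample means for two applications given in [1].

**Remark 4:** Propositions 1 and 2 of [1] are also false as stated. The first concerns systems $\dot x=f(x)+ug(x)$ and covers the case where $DV_i\,g\ne0$ on each $A_i$. The system $\dot x=Jx+uJx$ has this property with the six sectors and functions above, but $|x|$ is constant under every input.

The second asserts that $\dot x=A(x)x+B(x)u$, with $A,B$ Lipschitz, is SDF-SGAS if $(A(x),B(x))$ is stabilizable for each $x\ne0$. Take

$$A(x)=J-\frac{(Jx)(Jx)^{\top}}{1+|x|^2},\qquad B=0.$$

For $x\neq0$ the matrix $A(x)$ has determinant $1$ and negative trace, so it is Hurwitz. But $A(x)x=Jx$, and the system is (7). That pointwise Hurwitz conditions do not ensure global asymptotic stability was already observed in [13].

The next result shows that the condition of Theorem 1 is necessary. It also contains [1, Lemma 1] for $a_1\in K_\infty$.

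**Corollary 1:** For system (1) the following are equivalent:

(a) the hypotheses of Theorem 1 hold for some choice of the data;

(b) Property 1 holds with $a_1\in K_\infty$;

(c) the system is SDF-SGAS.

**Proof:** (a)⇒(b) follows from Theorem 1(ii).

(b)⇒(c). Let $V(x):=\lim_{\delta\to0^+}\inf_{|y-x|<\delta}W(y)$. It satisfies (10) for every $R$, with $\omega_j=a_j$. Given $x\ne0$, choose $x_\nu\to x$ with $W(x_\nu)\to V(x)$. By (4a),

$$V(\gamma(\varepsilon,x,u))\le\liminf_\nu W(\gamma(\varepsilon,x_\nu,u))\le V(x)-L. \tag{13}$$

Also, (4b) gives (9b) with $b=a_1^{-1}\circ a\circ a_2$. Thus (9) and (10) hold, and Steps 1 and 2 apply.

(c)⇒(a). For $x\ne0$, let $\mu(x)$ be the infimum of $\max|\gamma|$ over the trajectories from $x$ that end in $B_{|x|}$. It is finite by attractivity and locally bounded on $\mathbb R^n\setminus\{0\}$ by continuous dependence. By stability and attractivity, $\mu(x)\to0$ as $x\to0$. Hence $\psi(s):=\sup_{0<|x|\le s}\mu(x)$ is finite and nondecreasing, with $\psi(0^+)=0$. The function

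$$b(s):=s+\frac1s\int_s^{2s}\psi(\lambda)\,d\lambda,\qquad b(0):=0,$$

belongs to $K$ and satisfies $b(|x|)>\mu(x)$. So (9) holds with the single region $A_1=\mathbb R^n\setminus\{0\}$ and $V_1(x)=|x|$. •

**Remark 5:** Inequality (13) does not use $a_1\in K_\infty$. Since the inputs in Property 1 are bounded by $M$, the endpoint $\gamma(\varepsilon,x,u)$ tends to $x$ as $\varepsilon\to0$. If $L$ were independent of $\varepsilon$, lower semicontinuity and (13) would give $V(x)\le V(x)-L$. This is why $L$ must be allowed to depend on $\varepsilon$.

Finally, for finitely many regions, no comparison between the values of different $V_i$ is needed if the regions are traversed in a fixed order, as in [6], [7]. Rescaling then does the job intended in [1] for the additive constants $c_i$.

**Corollary 2:** Let $\omega_1\in K_\infty$ and $\omega_2,b\in K$. Let the closures of $A_1,\dots,A_N$ cover $\mathbb R^n$, and let $V_i:\mathbb R^n\to\mathbb R^+$ be continuous and obey the bounds in (5). Write $i(x)$ for the least $i$ with $x\in cl(A_i)$. Suppose that from each $x\ne0$ there is a trajectory satisfying (9b) whose endpoint $x'$ satisfies

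$$i(x')<i(x),\qquad\text{or}\qquad i(x')=i(x)\ \text{ and }\ V_{i(x)}(x')<V_{i(x)}(x).$$

Then both conclusions of Theorem 1 hold.

**Proof:** Put $\varphi(s):=s+\omega_2(b(\omega_1^{-1}(s)))$ and $\tilde V_i:=\varphi^i\circ V_i$, where $\varphi^i$ is the $i$-th iterate. These functions satisfy (5) with the bounds $\omega_1$ and $\varphi^N\circ\omega_2$. If $j<i$, $0\neq x\in cl(A_i)$, $y\in cl(A_j)$ and $|y|\le b(|x|)$, then

$$V_j(y)\le\omega_2(b(|x|))<\varphi(V_i(x)),\quad\text{so}\quad\tilde V_j(y)<\tilde V_i(x).$$

We may take $y=x$, by (9b) at $t=0$. This shows that the envelope (8) of the $\tilde V_i$ equals $\tilde V_{i(x)}(x)$ for $x\ne0$. Taking $y=x'$ gives (9a) for this envelope when $i(x')<i(x)$. In the other case, (9a) follows from strict monotonicity of $\varphi$. Now apply Theorem 1. •
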